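# Low-rank Interference with Fewer Clusters than Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under interference, a low-rank structure on potential outcomes allows causal effects to be estimated by covariate balancing, with no model for the joint propensity score. Balancing can fail once the rank $r$ reaches the number of clusters $n$. We determine what remains possible. For standardized features, the effect can be estimated consistently, uniformly over structures and propensity scores, if and only if $r\le n^{1+o(1)}$. For $n\le r\le n^2$, the minimax mean squared error is of exact order $\kappa\{\log(r\log n/n)/\log n\}^2$, where $\kappa$ measures overlap. Without standardization, ignorance of the design inflates the worst-case risk by the factor $r/\log r$, up to iterated logarithms. The results require neither sparsity nor a model for the features, and treatments may be arbitrarily dependent within clusters. One estimator handles local interference with bounded outcomes and needs no positivity. A second handles arbitrary and approximate low-rank structures under positivity.

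## 1 Introduction

When the treatment of one unit affects the outcomes of others, the effective treatment is a pattern of assignments over a neighborhood or a cluster (Hudgens and Halloran, 2008; Aronow and Samii, 2017). In an observational study, the propensity score is then an unknown distribution on exponentially many patterns.

Sengupta, Imai and Papadogeorgou (2025) avoid modeling this distribution. They assume that mean potential outcomes lie in a known linear space, called a low-rank structure. They show that uniformly unbiased weights must solve a balancing equation. For fixed rank, the resulting estimator is asymptotically at least as efficient as the competitors they construct from the true propensity score.

The rank of a realistic structure, however, grows quickly with neighborhood size. The application in that paper has 43 villages and structures with several hundred coefficients, which had to be coarsened before balance could be reached. Does the failure of balance mean that the effect cannot be estimated?

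In this paper, we show that it does not, and we locate the actual limit. Let $\kappa$ be the overlap constant of Section 2.2, and define
$$
K_*(r)=\frac{\log n}{\log\{(1+r/n)\log n\}} .
$$
We obtain three results on the minimax mean squared error.

1. If the features are standardized and $r\ge n$, it is of exact order $\kappa\min\{1,K_*(r)^{-2}\}$. Consistent estimation is therefore possible if and only if $r\le n^{1+o(1)}$.
2. If their Gram matrix is also well conditioned, it is of order $\kappa\exp\{-\Theta(K_*(r))\}$. The threshold is unchanged.
3. With no condition on the scale of the features, it is of order $\kappa\min\{1,r/(n\log r)\}$, up to a factor $(\log\log r)^2$.

In each case, the lower bound comes from the structure with one parameter per treatment pattern. Our main contribution is the upper bounds, which show that general structures are no harder than this one, however the treatments depend on each other.

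### Related literature

Approximate balancing methods control the largest imbalance in the observed sample (Zubizarreta, 2015; Armstrong and Kolesár, 2021; Hirshberg and Wager, 2021). With more parameters than observations, this imbalance need not be small without further restrictions, such as sparsity (Athey, Imbens and Wager, 2018). Robins and Ritov (1997) showed that knowledge of the propensity score matters when the outcome model is unrestricted.

Estimation of a functional beyond the sample size has mainly been studied for two kinds of design. In the first, the features are a linear transformation of independent coordinates. Kong and Valiant (2018) and Chen, Liu and Mukherjee (2024) approximate the inverse covariance matrix by a polynomial that can be estimated without bias, in the spirit of higher-order influence functions (Robins et al., 2008). Lu (2026) finds the exact polynomial rate for a linear functional when $r$ is proportional to $n$. His Remark 3.8 anticipates the threshold $r=n^{1+o(1)}$ in that model, which is not nested in ours.

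In the second kind, the features are indicators of disjoint cells. Here polynomial approximation yields a logarithmic gain (Wu and Yang, 2019; Ma et al., 2022; Zeng et al., 2024; Tan and Syrgkanis, 2026). Our lower bounds use the moment-matching method of this literature.

The features of an interference model, such as covariates multiplied by interactions of dependent treatments, are generally of neither kind. Polynomial approximation still controls the bias, but the variance arguments no longer apply. We control the variance by nonlinear modifications of the accelerated gradient method (Nesterov, 1983; Tseng, 2008; Beck and Teboulle, 2009). Expanding constraints go back to Chen and Zhu (1986), and auxiliary iterates are a standard device in stochastic optimization (Mania et al., 2017). We use them in a regime where the iterates may be very far from the true parameter, while any fixed linear functional of them is accurate.

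## 2 Setup

In this section, we state the assumptions, define the estimand, and show where balancing breaks down.

### 2.1 Assumptions

A cluster has covariates $X$, which include its size $M$, a treatment pattern $A\in\{0,1\}^M$, and potential outcomes $Y_i(a)$.

**Assumption 2.1 (Sampling and unconfoundedness).** We observe $n$ independent and identically distributed clusters, with $Y_i=Y_i(A)$. Given $X$, the pattern $A$ is independent of the potential outcomes.

Treatments and outcomes may be arbitrarily dependent within a cluster. Write $g_i(a,X)=\mathbb E[Y_i(a)\mid X]$. A low-rank structure is a collection of known features $\Lambda_i(a,X)\in\mathbb R^r$, and we put $Z_i=\Lambda_i(A,X)$.

For a unit-level quantity $\psi$, define
$$
P\psi=\mathbb E\Big[\frac1M\sum_{i=1}^M\psi_i\Big],\qquad \|\psi\|_P^2=P\psi^2,\qquad V=P[ZZ^\top],
$$
where functions of $a$ are evaluated at $A$. We write $\hat P$ for the corresponding average over a batch of $m$ clusters. By Jensen's inequality, $\operatorname{Var}(\hat P\psi)\le P\psi^2/m$.

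**Assumption 2.2 (Low-rank structure with bounded outcomes).** We have $|Y_i|\le1$ and $g_i(a,X)=\Lambda_i(a,X)^\top h$. There is a known finite set $\mathcal Z\subset\mathbb R^r$ such that every $\Lambda_i(a,X)$ lies in the convex hull of $\pm\mathcal Z$, and
$$
\|h\|_{\mathcal Z}:=\max_{z\in\mathcal Z}|z^\top h|\le1 .
$$

**Example 2.1 (Local interference).** Suppose that a unit's features are a common function of $d$ treatments and $q$ covariates in $[-1,1]^q$, and are affine in the covariates. This covers anonymous, nearest-neighbor and additive interference, as well as interactions of any order. Let $\mathcal Z$ consist of the features at all $2^d$ patterns and all vertices of the cube. Then $\log|\mathcal Z|\le d+q$, while the rank can be as large as $(q+1)2^d$. The bound on $h$ says that the modeled means stay within the range of the outcome.

**Assumption 2.3 (Standardized features).** We have $V\preceq I$. For a known $p\ge1$, all feature vectors and all elements of $\mathcal Z$ have squared Euclidean norm at most $p$.

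Features with coordinates bounded by one have $p=r$. We do not bound the eigenvalues of $V$ from below, and Section 4.2 removes this assumption altogether.

### 2.2 Causal estimand of interest

For known real counterfactual weights $f_i$, define
$$
F(\psi)=\frac1M\sum_{i=1}^M\sum_{a}f_i(a;X,A)\,\psi_i(a,X),\qquad \mu=\mathbb E[F(g)].
$$
The estimands of Sengupta et al. (2025) are those in which $f_i$ depends on neither $i$ nor $A$. We write $F_c$ for the value of $F$ in cluster $c$. Under Assumption 2.2, $\mu=v^\top h$, where $v=\mathbb E[F(\Lambda)]$.

**Assumption 2.4 (Linear overlap).** For all $x\in\mathbb R^r$, $\ \mathbb E[F(\Lambda^\top x)^2]\le\kappa\,x^\top Vx$.

When $F(\Lambda)$ is nonrandom, the smallest valid $\kappa$ is $v^\top V^+v$. Up to normalization by cluster size, this is the second moment of the projected inverse probability weights in Corollary 4.1 of Sengupta et al. (2025). The assumption allows the counterfactual patterns to have probability zero.

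If the distribution of $(X,A)$ were known, the sample average of $v^\top V^+ZY$ would have mean squared error at most $\kappa/n$, whatever the rank.

### 2.3 Balancing estimators

The minimum-norm balancing estimator equals the plug-in estimator based on minimum-norm least squares. The next example shows its limit.

**Example 2.2 (One parameter per pattern).** Suppose that there are no covariates. For $j\le r$, pattern $a^{(j)}$ gives every unit the feature vector $\sqrt r\,\mathbf e_j$, where $\mathbf e_j$ is a coordinate vector. All other patterns give the zero vector. The counterfactual weight is $\omega/r$ on each $a^{(j)}$ and zero elsewhere.

Let each $a^{(j)}$ have probability $1/\{2\max(n,r)\}$ and outcome one. Then $\mu=\omega$ and $\kappa=2\omega^2\max(n,r)/r$. Each $a^{(j)}$ is absent from the sample with probability at least $1/2$, in which case no weights can balance its coordinate. The minimum-norm estimator thus has bias at least $\omega/2$. Its mean squared error is at least $(\kappa/8)\min(1,r/n)$.

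## 3 Low-rank estimation without balance

In this section, we describe the main difficulty and introduce an estimator that overcomes it.

### 3.1 Bias and variance of gradient iterations

The gradient step $x\mapsto x-P[Z(Z^\top x-Y)]$ moves $x$ toward $h$. If each step uses a new batch in place of $P$, the iterates remain unbiased for their population counterparts. When $m\ll p$, their noise can be much larger than $h$. This need not matter, because only the direction $v$ is of interest.

The variance that one step adds in a direction $u$ is governed by $P[(u^\top Z)^2(Z^\top x-Y)^2]/m$. Our assumptions allow $Z^\top x$ to be of order $\sqrt p$ on an event of probability $1/p$. Such an event is usually absent from the sample, yet it can make this variance of order $p/m$.

We therefore constrain the fitted values. A nonlinear operation on such noisy iterates could create a large bias. However, projecting signal plus noise onto a set amounts to projecting the signal onto a translate of that set. If the sets expand fast enough, every translate contains $h$, and the signal converges as it would without noise.

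### 3.2 The constrained estimator

Fix $1\le K<n$ and form $K+1$ disjoint batches of $m=\lfloor n/(K+1)\rfloor$ clusters. Set
$$
J=\log(n|\mathcal Z|),\qquad \gamma=36(1+pJ/m),\qquad \tau_k=\gamma^k,\qquad \beta_k=\frac{k-1}{k+2}.
$$
Start from $\hat x_0=\hat y_1=x_0$, where $\|x_0\|_{\mathcal Z}\le1$. With $\Pi$ denoting Euclidean projection, compute for $k=1,\dots,K$
$$
\hat x_k=\Pi_{\{\|x\|_{\mathcal Z}\le\tau_k\}}\Big(\hat y_k-\hat P_k[Z(Z^\top\hat y_k-Y)]\Big),\qquad
\hat y_{k+1}=\hat x_k+\beta_k(\hat x_k-\hat x_{k-1}). \tag{3.1}
$$
The *constrained estimator* $\hat\mu^{\rm con}$ is the average of $F_c(\Lambda^\top\hat x_K)$ over the last batch.

**Theorem 3.1 (Risk of the constrained estimator).** Under Assumptions 2.1–2.4,
$$
\mathbb E(\hat\mu^{\rm con}-\mu)^2\le \frac{8\kappa\|h-x_0\|^2}{(K+1)^2}+\frac{20\kappa K^2\gamma^{2K}}{n}.
$$
If $V\succeq\eta I$ and we use $\beta_k=0$ instead, the first term may be replaced by $2\kappa e^{-2\eta K}\|h-x_0\|^2$.

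Each step reduces the bias and multiplies the bound on the noise by $\gamma$. The sample can afford a number of steps of order $\log n/\log\gamma$, which is the origin of $K_*$.

## 4 Minimax rates

In this section, we show that the number of steps just described determines the best possible accuracy.

Fix $b\ge1$. The *minimax risk* under a set of assumptions is
$$
\mathcal R=\sup_{(\Lambda,f,\mathcal Z)}\ \inf_{\hat\mu}\ \sup\ \mathbb E(\hat\mu-\mu)^2 .
$$
The outer supremum is over structures with $r$ features and $\log|\mathcal Z|\le(\log r)^b$. The infimum is over all estimators, and the inner supremum is over distributions satisfying the assumptions. The constants $c,C>0$ depend only on $b$, and $n$ exceeds a constant depending only on $b$.

### 4.1 Standardized features

**Theorem 4.1 (Minimax rate).** Let $r\ge n$. Impose Assumptions 2.1–2.4 with $p=r$, and let $\|h\|\le1$.

(a) We have
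$$
c\,\kappa\min\{1,K_*(r)^{-2}\}\le\mathcal R\le C\kappa\min\{1,K_*(r)^{-2}\}.
$$

(b) If we also impose $V\succeq\eta I$, where $0<\eta\le1/180$, then
$$
c\,\kappa\, e^{-CK_*(r)}\le\mathcal R\le C\kappa\, e^{-c\eta K_*(r)}.
$$

For $r\ge n$, we have $K_*(r)\to\infty$ exactly when $\log r/\log n\to1$. This gives the following consequence.

**Corollary 4.1 (Threshold for consistency).** In either part of Theorem 4.1, with $\kappa$ and $\eta$ fixed, $\mathcal R\to0$ if and only if $\log r/\log n\to1$.

If $r=n^{1+\alpha}$ for a fixed $\alpha\in(0,1]$, the root mean squared error in part (a) is of order $\alpha\sqrt\kappa$. Any fixed accuracy can thus be reached with polynomially fewer clusters than parameters.

If $r$ is proportional to $n$, part (b) gives the rate $n^{-\Theta(1/\log\log n)}$. The polynomial rates available under independent coordinates (Lu, 2026) therefore do not extend to general designs.

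### 4.2 Unstandardized features

We next remove all conditions on $V$ and on Euclidean norms. The remaining assumptions do not depend on the basis chosen for the structure.

**Theorem 4.2 (Cost of an unknown design).** Let $r\ge n^{1/b}$. Under Assumptions 2.1, 2.2 and 2.4,
$$
c\,\kappa\min\Big\{1,\frac{r}{n\log r}\Big\}\le\mathcal R\le C\kappa\min\Big\{1,\frac{r(\log\log r)^2}{n\log r}\Big\}.
$$

The lower bound uses a model without covariates, in which the design is the propensity score. Comparison with the known-design bound $\kappa/n$ shows that this score can be worth a factor of order $r/\log r$ when $r\le n\log n$. Fixed-rank asymptotics do not reveal this cost. Comparison with Example 2.2 shows that minimum-norm balancing is not minimax even when $r$ is much smaller than $n$.

## 5 Leveraging positivity

So far, we have assumed an exact structure with bounded means on a known set $\mathcal Z$ of moderate size. Under a positivity condition, these requirements can be removed.

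**Assumption 5.1 (Positivity).** We have $\mathbb E[F(\psi)^2]\le\kappa\|\psi\|_P^2$ whenever $\psi_i(a,X)$ is a fixed measurable function of $(\Lambda_i(a,X),g_i(a,X))$.

Both examples below follow from the Cauchy–Schwarz inequality.

**Example 5.1 (Exposure mappings).** Suppose that $\Lambda_i$ and $g_i$ depend on $a$ only through an exposure, and that $f_i$ does not depend on $A$. Let $\bar f_i(s)$ and $\bar e_i(s)$ be the total weight and the probability of exposure $s$, given $X$. Assumption 5.1 holds if $M^{-1}\sum_{i,s}\bar f_i(s)^2/\bar e_i(s)\le\kappa$ almost surely.

**Example 5.2 (Direct effect).** Let $F(\psi)=M^{-1}\sum_i\{\psi_i(1,A_{-i},X)-\psi_i(0,A_{-i},X)\}$, which gives the average direct effect (Hu, Li and Wager, 2022). If $\mathbb P(A_i=1\mid A_{-i},X)\in[\epsilon,1-\epsilon]$, then Assumption 5.1 holds with $\kappa=1/\{\epsilon(1-\epsilon)\}$. This is true for every structure and cluster size.

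### 5.1 The trimmed estimator

Instead of constraining large fitted values, we now discard the units at which they occur. In this section, the tuning constants are
$$
J=\lceil5\log n\rceil,\quad m=\lfloor n/J^3\rfloor,\quad \gamma=30\big(1+\sqrt{p/m}\big),\quad K=\Big\lfloor\frac{\log n}{6\log\gamma}\Big\rfloor,\quad \tau_k=n^{1/6}\gamma^k .
$$
Let $\tilde Y$ be the outcome clipped to $[-n^{1/6},n^{1/6}]$. Given sets $B_1,\dots,B_k\subset\mathbb R^r$, a *run* of length $k$ starts at $\hat x_0=\hat y_1=0$ and computes
$$
\hat x_j=\hat y_j-\hat P\big[Z(Z^\top\hat y_j-\tilde Y)\mathbb I(Z\notin B_j)\big],\qquad \hat y_{j+1}=\hat x_j+\beta_j(\hat x_j-\hat x_{j-1}) \tag{5.1}
$$
for $j\le k$. Every step of every run uses a new batch of $m$ clusters.

Set $B_0=\emptyset$. For $k=1,\dots,K$, perform $J$ runs of length $k-1$, with outputs $\hat y_k^{(1)},\dots,\hat y_k^{(J)}$, and let
$$
B_k=B_{k-1}\cup\Big\{z:\max_{l\le J}|z^\top\hat y_k^{(l)}|>\tau_k\Big\}.
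$$
Then perform one run of length $K$. The *trimmed estimator* $\hat\mu^{\rm trim}$ is the average of $F_c\{\Lambda^\top\hat x_K\,\mathbb I(\Lambda\notin B_K)\}$ over one more batch. At most $JK^2+K+1\le J^3$ batches are used. If $m=0$ or $K=0$, the estimator is zero.

### 5.2 Arbitrary and approximate low-rank structures

**Theorem 5.1 (Oracle inequality).** Suppose that Assumptions 2.1 and 5.1 hold, that $PY^4\le1$ and $V\preceq I$, and that all feature vectors have squared norm at most $p$, where $p\ge1$. For $n\ge16$ and a universal constant $C$,
$$
\mathbb E(\hat\mu^{\rm trim}-\mu)^2\le C\kappa\Big[\inf_{h\in\mathbb R^r}\Big\{\|g-\Lambda^\top h\|_P^2+\frac{\|h\|^2}{K_*(p)^2}\Big\}+n^{-1/7}\Big].
$$

The structure need not be correct, and the estimator uses neither $\kappa$ nor a bound on $h$. With $M=1$, the theorem applies to an ordinary observational study with a dense linear outcome model and more covariates than units.

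**Corollary 5.1 (Rates for every structure).** Replace Assumption 2.4 by Assumption 5.1, and allow $\mathcal Z$ to be any bounded set, finite or not. For $r\ge n$, the conclusions of Theorem 4.1(a) and Theorem 4.2 continue to hold.

The next example shows that positivity and the known set $\mathcal Z$ cannot both be dropped.

**Example 5.3 (A hidden covariate value).** Let $M=1$ and $X\in\{0,+,-\}$. No unit is treated, and the target is the mean under treatment. Set
$$
\Lambda(0,0)=(1,0),\qquad \Lambda(0,\pm)=\sqrt{p/2}\,(1,\mp1),\qquad \Lambda(1,x)=(0,1).
$$
In model $\pm$, outcomes are noiseless and $h=(1,\pm1)$. The covariate equals $\pm$ with probability $1/p$ and equals $0$ otherwise.

For $p\ge2n$, the eigenvalues of $V$ lie in $[1/8,2]$, linear overlap holds with $\kappa=8$, and potential outcomes are almost surely bounded by one. With probability at least $1/2$, however, the two models produce the same data. Their effects are $1$ and $-1$.

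## 6 Concluding Remarks

We have shown that causal effects under low-rank interference remain estimable after covariate balance has failed, and we have determined the rates. For standardized features, the limit is $r=n^{1+o(1)}$.

Several questions remain. First, a factor $(\log\log r)^2$ separates the bounds in Theorem 4.2. Second, without positivity our bounds depend on $|\mathcal Z|$, and we do not know whether this is necessary. Third, the rates are worst-case rates over structures, and a particular structure can be easier. Finally, the tuning constants were chosen to simplify the proofs. We have not studied the estimators numerically, and practical versions would need less conservative choices.

# Supplementary Appendix

## A Acceleration with changing objectives and constraints

Both estimators rely on a deterministic lemma. Its proof is the standard one for accelerated gradient descent (Tseng, 2008). We include it to verify that the objective may decrease and the constraint set may move.

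**Lemma A.1.** Let $\phi_1\ge\dots\ge\phi_K\ge0$ be convex quadratics with Hessians at most $2I$. Let $y_1=x_0$ and
$$
x_k=\Pi_{C_k}\big(y_k-\tfrac12\nabla\phi_k(y_k)\big),\qquad y_{k+1}=x_k+\tfrac{k-1}{k+2}(x_k-x_{k-1}),
$$
where $C_k$ is a closed convex set containing $h$ and $x_{k-1}$. Then
$$
\phi_K(x_K)\le2\phi_1(h)+4\|h-x_0\|^2/(K+1)^2 .
$$

*Proof.* The point $x_k$ minimizes
$$
q(x)=\phi_k(y_k)+\nabla\phi_k(y_k)^\top(x-y_k)+\|x-y_k\|^2
$$
over $C_k$. Hence, for $w\in C_k$,
$$
\phi_k(x_k)\le q(x_k)\le q(w)-\|w-x_k\|^2\le\phi_k(w)+\|w-y_k\|^2-\|w-x_k\|^2 .
$$

Put $\theta_k=2/(k+1)$, $u_0=x_0$ and $u_k=x_{k-1}+(x_k-x_{k-1})/\theta_k$. Then $y_k=(1-\theta_k)x_{k-1}+\theta_ku_{k-1}$. Taking $w=(1-\theta_k)x_{k-1}+\theta_kh$ and using convexity gives
$$
\frac{\phi_k(x_k)}{\theta_k^2}+\|u_k-h\|^2\le\frac{1-\theta_k}{\theta_k^2}\phi_k(x_{k-1})+\|u_{k-1}-h\|^2+\frac{\phi_1(h)}{\theta_k}.
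$$
The first term on the right vanishes for $k=1$. For $k\ge2$, it is at most $\phi_{k-1}(x_{k-1})/\theta_{k-1}^2$. Summing over $k$ and using $\sum_{k\le K}\theta_k^{-1}\le2\theta_K^{-2}$ completes the proof. ∎

## B Proofs

### B.1 Proof of Theorem 3.1

**Separating the noise.** Since $P[Z(Z^\top y-Y)]=V(y-h)$, the argument of the projection in (3.1) equals $\hat y_k-V(\hat y_k-h)+\zeta_k$, where
$$
\zeta_k=-(\hat P_k-P)[Z(Z^\top\hat y_k-Y)].
$$
The $\zeta_k$ are martingale differences. Define $\xi_0=\xi_1'=0$ and
$$
\xi_k=(I-V)\xi_k'+\zeta_k,\qquad \xi_{k+1}'=\xi_k+\beta_k(\xi_k-\xi_{k-1}).
$$
Then $\xi_k=\sum_{j\le k}\Phi_{kj}\zeta_j$ for nonrandom matrices $\Phi_{kj}$. Because $\|I-V\|\le1$ and $0\le\beta_k\le1$, we have $\|\Phi_{kj}\|\le3^{k-j}$.

Set $x_k=\hat x_k-\xi_k$ and $y_k=\hat y_k-\xi_k'$. These sequences satisfy the momentum recursion in (3.1), and
$$
x_k=\Pi_{C_k}\big(y_k-V(y_k-h)\big),\qquad C_k=\{x:\|x+\xi_k\|_{\mathcal Z}\le\tau_k\}. \tag{B.1}
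$$

**Bounding the noise.** The constraints give $\|\hat y_j\|_{\mathcal Z}\le3\tau_{j-1}$, and hence $|Z^\top\hat y_j-Y|\le4\tau_{j-1}$. Fix a vector $u$ and condition on the earlier batches. Then $u^\top\zeta_j$ is an average of $m$ independent centered variables. Each has variance at most $16\tau_{j-1}^2\|u\|^2$ and absolute value at most $8\tau_{j-1}\sqrt p\,\|u\|$.

For independent centered variables with variance at most $\sigma^2$ and absolute value at most $L$, Bernstein's inequality bounds the absolute value of their average by $\sqrt{2\sigma^2J/m}+2LJ/(3m)$, except with probability $2e^{-J}$. Apply it with $u=\Phi_{kj}^\top z$, for all $z\in\mathcal Z$ and $j\le k\le K$. On an event $E$ with $\mathbb P(E^c)\le2K^2/n$,
$$
|z^\top\Phi_{kj}\zeta_j|\le 9(1+pJ/m)\,3^{k-j}\tau_{j-1}=3^{k-j}\tau_j/4 .
$$
Summing over $j$ shows that $\|\xi_k\|_{\mathcal Z}\le\tau_k/2$ for every $k$ on $E$.

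**Convergence of the signal.** On $E$, we have $\|h\|_{\mathcal Z}\le1\le\tau_k/2$ and $\|x_{k-1}\|_{\mathcal Z}\le\frac32\tau_{k-1}\le\tau_k/2$. Thus $C_k$ contains $h$ and $x_{k-1}$. Apply Lemma A.1 to (B.1) with $\phi_k(x)=(x-h)^\top V(x-h)$. Assumption 2.4 implies $(v^\top x)^2\le\kappa x^\top Vx$, so on $E$,
$$
\{v^\top(x_K-h)\}^2\le4\kappa\|h-x_0\|^2/(K+1)^2. \tag{B.2}
$$
If instead $\beta_k=0$ and $V\succeq\eta I$, then (B.1) and $h\in C_k$ give $\|x_k-h\|\le(1-\eta)\|x_{k-1}-h\|$. The right side of (B.2) is then replaced by $\kappa e^{-2\eta K}\|h-x_0\|^2$.

**Remaining terms.** Since $\|v\|^2\le\kappa$ and the $\zeta_j$ are uncorrelated,
$$
\mathbb E(v^\top\xi_K)^2\le\frac{16\kappa}{m}\sum_{j\le K}9^{K-j}\tau_{j-1}^2\le\frac{\kappa\tau_K^2}{m}.
$$
We always have $x^\top Vx\le\|x\|_{\mathcal Z}^2$. Therefore $\{v^\top(\hat x_K-h)\}^2\le4\kappa\tau_K^2$, including on $E^c$. Given $\hat x_K$, the estimator has mean $v^\top\hat x_K$ and variance at most $\kappa\tau_K^2/m$.

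The mean squared error is thus at most twice the right side of (B.2), plus
$$
3\kappa\tau_K^2/m+8\kappa K^2\tau_K^2/n .
$$
Since $1/m\le4K/n$, the result follows. ∎

### B.2 Proof of Theorem 5.1

We have $\mu^2\le\kappa\|g\|_P^2\le\kappa$. We may therefore assume that $n$ exceeds a universal constant, so that $m\ge1$. The definitions give $\log\gamma\le C\log\{(1+p/n)\log n\}$, and hence $K+1\ge cK_*(p)$. If $K=0$, the claim follows from
$$
\mu^2\le2\kappa\big(\|g-\Lambda^\top h\|_P^2+\|h\|^2\big).
$$

Assume now that $K\ge1$. Then $\gamma^K\le n^{1/6}$, $p\le n^{4/3}$ and $p^2\le2^J$. For later use, we allow every run to start at a fixed $x_0$ with $\|x_0\|\le2$, and prove the bound with $\|h-x_0\|$ in place of $\|h\|$. Put $\rho=\sqrt{p/m}$.

**Runs with fixed sets.** Fix $B_1,\dots,B_k$, and let $x_j,y_j$ solve (5.1) with $P$ in place of $\hat P$. The recursion is affine and the batches are independent, so $\mathbb E\hat x_j=x_j$ and $\mathbb E\hat y_j=y_j$. Write
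$$
V_j=P[ZZ^\top\mathbb I(Z\notin B_j)],\qquad \zeta_j=-(\hat P-P)[Z(Z^\top\hat y_j-\tilde Y)\mathbb I(Z\notin B_j)].
$$
Then
$$
\hat x_j=(I-V_j)\hat y_j+P[Z\tilde Y\,\mathbb I(Z\notin B_j)]+\zeta_j. \tag{B.3}
$$
For a random vector $W$, define the strong and weak norms
$$
\|W\|_s^2=\mathbb E\|W\|^2,\qquad \|W\|_w^2=\sup_{\|u\|=1}\mathbb E(u^\top W)^2 .
$$

The middle term in (B.3) has norm at most one, and $\|\zeta_j\|_s\le\rho(\|\hat y_j\|_s+1)$. Let $a_j=\max\{2,\|\hat x_0\|_s,\dots,\|\hat x_j\|_s\}$. Since $\|\hat y_j\|_s\le3a_{j-1}$, we obtain $a_j\le4(1+\rho)a_{j-1}$. Consequently, for all choices of the sets and all $j\ge1$,
$$
\|\hat x_j\|_s\le\gamma^j,\qquad \|y_j\|\le\|\hat y_j\|_s\le\gamma^j. \tag{B.4}
$$

Call $B_1,\dots,B_k$ *good* if, for every $j\le k$,
$$
G_j:=\big\|P[ZZ^\top(Z^\top y_j-\tilde Y)^2\,\mathbb I(Z\notin B_j)]\big\|\le16\tau_j^2 .
$$
For each feature vector $z$, the variable $z^\top\hat y_j$ has mean $z^\top y_j$ and variance at most $p\|\hat y_j-y_j\|_w^2$. Conditioning on $\hat y_j$ and using $V\preceq I$ therefore gives
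$$
\|\zeta_j\|_w^2\le\big(G_j+p\|\hat y_j-y_j\|_w^2\big)/m .
$$
Let $d_j=\max_{l\le j}\|\hat x_l-x_l\|_w$, so that $d_0=0$ and $\|\hat y_j-y_j\|_w\le3d_{j-1}$. For good sets, (B.3) yields $d_j\le3(1+\rho)d_{j-1}+4\tau_j/\sqrt m$. By induction,
$$
d_j\le5\tau_j/\sqrt m. \tag{B.5}
$$

**The selected sets are good.** Condition on good sets $B_1,\dots,B_{k-1}$. The next $J$ runs use new data, so (B.5) applies to them. For each feature vector $z$, the variables $z^\top\hat y_k^{(l)}$ are independent, with mean $z^\top y_k$ and standard deviation at most $15\rho\tau_{k-1}\le\tau_k/2$.

Let
$$
N_k=\{z\notin B_k:|z^\top y_k|>2\tau_k\}.
$$
By Chebyshev's inequality, each feature vector belongs to $N_k$ with probability at most $4^{-J}$. Fubini's theorem and Markov's inequality give $P(Z\in N_k)\le2^{-J}$, except with probability $2^{-J}$. When this bound holds,
$$
G_k\le9\tau_k^2+p\big(\sqrt p\,\gamma^k+n^{1/6}\big)^22^{-J}\le13\tau_k^2 .
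$$
Thus $B_1,\dots,B_K$ are good except with probability $K2^{-J}$.

Whether or not the sets are good, (B.4) and Markov's inequality give
$$
\mathbb E\,P(Z\in B_K)\le\sum_{k\le K}J\gamma^{2k}/\tau_k^2=JKn^{-1/3}. \tag{B.6}
$$

**Variance.** Condition on all the sets, and write $\psi_x=\Lambda^\top x\,\mathbb I(\Lambda\notin B_K)$. By Assumption 5.1, $\mathbb E F(\psi_x)=v_B^\top x$ for a vector $v_B$ with $\|v_B\|^2\le\kappa$. The conditional mean of the estimator is $v_B^\top x_K$. Its conditional variance is at most
$$
\kappa\|\hat x_K\|_s^2/m+\kappa\|\hat x_K-x_K\|_w^2 .
$$
Use (B.5) for good sets and (B.4) otherwise. The expected conditional variance is at most
$$
\kappa\big(n^{1/3}/m+25n^{2/3}/m+n^{1/3}K2^{-J}\big)\le C\kappa n^{-1/7}.
$$

**Bias.** Let $\tilde g_i=\mathbb E[\tilde Y_i\mid X,A]$. The fourth-moment bound gives $\|\tilde g-g\|_P^2\le n^{-1/3}$ and $Pg^4\le1$. The quadratics
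$$
\phi_k(x)=P[(Z^\top x-\tilde g)^2\,\mathbb I(Z\notin B_k)]
$$
decrease in $k$ because the sets increase. The population iterates satisfy Lemma A.1 with these objectives and $C_k=\mathbb R^r$. Hence, for every $h$,
$$
\phi_K(x_K)\le4\|g-\Lambda^\top h\|_P^2+4n^{-1/3}+4\|h-x_0\|^2/(K+1)^2 .
$$
Assumption 5.1 and the Cauchy–Schwarz inequality give
$$
(v_B^\top x_K-\mu)^2\le\kappa\|\psi_{x_K}-g\|_P^2\le\kappa\big\{2\phi_K(x_K)+2n^{-1/3}+P(Z\in B_K)^{1/2}\big\}.
$$
By (B.6), the last term in braces has expectation at most $Jn^{-1/6}\le Cn^{-1/7}$. Adding the variance bound completes the proof. ∎

### B.3 A common lower bound

The following lemma adapts the construction of Wu and Yang (2019); see also Ma et al. (2022).

Use the structure of Example 2.2 with $2^M>r$ and $\mathcal Z=\{\sqrt r\,\mathbf e_j:j\le r\}$. Fix an integer $K\ge1$, a number $R\in\{1,K^2\}$ and $0<t\le1/90$. Set $\omega^2=\kappa t/2$.

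Consider all $s_1,\dots,s_r\in\{-1,1\}$ and all $u_1,\dots,u_r\in[1,3R]$ with mean $\bar u\le90$. Pattern $a^{(j)}$ gives every unit the outcome $s_j$ and has probability
$$
e(a^{(j)})=\frac{tu_j}{r(1+t\bar u)} .
$$
The remaining patterns share the remaining probability equally and give outcome zero.

These models satisfy Assumptions 2.1 and 2.2, with $h=s/\sqrt r$, $\|h\|=1$ and $\mu=\omega\bar s$. Since $e(a^{(j)})\ge t/(2r)$, they satisfy Assumptions 2.4 and 5.1. Moreover,
$$
(t/2)I\preceq V\preceq3Rt\,I. \tag{B.7}
$$

**Lemma B.1.** Put $\delta=e^{-5K/\sqrt R}/6$. Suppose that $n\ge12$, $r\delta^2\ge40$ and
$$
r\Big(\frac{33\,ntR}{rK}\Big)^K\le\frac1{10}. \tag{B.8}
$$
Then every estimator has worst-case mean squared error at least $\kappa t\delta^2/40$ over these models.

*Proof.* **Matching moments.** Let $c_l=2+R\sin^2\{l\pi/(2K)\}$ for $l=0,\dots,K$. Let $L_l$ be the Lagrange polynomials for these nodes. Define a signed measure $\nu$ with mass $1$ at the point $1$ and mass $-L_l(1)/c_l$ at $c_l$. Interpolation gives
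$$
\int u^k\,d\nu=0,\qquad 1\le k\le K+1 .
$$

Let $q$ be the polynomial of degree at most $K$ that interpolates $1/u$ at the nodes. Then $1-uq(u)=\prod_l(1-u/c_l)$. Using $c_l\ge2+Rl^2/K^2$ and comparing a sum with an integral,
$$
\int d\nu=\prod_l(1-1/c_l)\ge\exp\Big(-2\sum_lc_l^{-1}\Big)\ge e^{-1-3K/\sqrt R}.
$$
The numbers $L_l(1)$ alternate in sign. Interpolating the Chebyshev polynomial $T_K\{1-2(u-2)/R\}$ therefore gives
$$
\sum_l|L_l(1)|=T_K(1+2/R)\le e^{2K/\sqrt R}.
$$
Thus the total variation of $\nu$ satisfies $1\le\|\nu\|\le\int u\,d|\nu|\le1+e^{2K/\sqrt R}$.

Draw $u$ from $|\nu|/\|\nu\|$, and let $s$ be the sign of $\nu$ at $u$. For both choices of $R$,
$$
u\in[1,3R],\qquad \mathbb Eu\le9,\qquad \mathbb Es\ge\delta,\qquad \mathbb E[su^k]=0\quad(1\le k\le K).
$$

**Two priors.** Under the first prior, the pairs $(u_j,s_j)$ are independent copies of $(u,s)$. Under the second, they are independent copies of $(u,-s)$. By Markov's and Chebyshev's inequalities, each prior gives probability at least $0.8$ to the event that $\bar u\le90$ and $\pm\bar s\ge\delta/2$, with the sign of that prior.

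Put $x=2nt/r$. Consider an experiment with conditionally independent counts $N_j\sim\mathrm{Poisson}(xu_j)$ and $N_0\sim\mathrm{Poisson}(2n)$, which also reveals $s_j$ whenever $N_j\ge1$. For one index $j$, the total variation distance between the two laws of the observations is
$$
\sum_{k\ge1}\Big|\mathbb E\Big[s\,e^{-xu}\frac{(xu)^k}{k!}\Big]\Big|\le\sum_{l\ge K}\frac{(6xR)^l}{l!}\le\Big(\frac{6exR}{K}\Big)^K .
$$
The first inequality follows by expanding the exponential and using the vanishing moments. The second uses $6xR\le K$, which follows from (B.8). Since $12e<33$, the distance between the full experiments is at most $1/10$.

**Reduction to testing.** The total count is at least $n$ except with probability $e^{-n/4}\le0.05$. Treat $N_j$ as the count of $a^{(j)}$, and assign the $N_0$ other observations uniformly to the remaining patterns. Order all observations at random and keep the first $n$. This produces an independent sample from the model.

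Suppose that an estimator has worst-case mean squared error $\varepsilon^2$. Its sign tests between the priors, with each error probability at most $0.25+4\varepsilon^2/(\omega\delta)^2$. The two error probabilities sum to at least $0.9$. Hence $\varepsilon^2\ge\omega^2\delta^2/20$. ∎

### B.4 Proof of Theorem 4.1

Write $K_*=K_*(r)$. Note that $K_*\le\log n/\log\log n$.

**Upper bounds.** Apply Theorem 3.1 with $x_0=0$ and $K=\lfloor c_0K_*\rfloor$, where $c_0\le1$. We have $J\le\log n+(\log r)^b$ and $\log r\le(1+r/n)\log n$. Therefore
$$
\log\gamma\le C\log\{(1+r/n)\log n\}.
$$
For a sufficiently small $c_0$, it follows that $\gamma^{2K}\le\sqrt n$.

The second term in Theorem 3.1 is then at most $C\kappa n^{-1/2}\log^2n\le C\kappa e^{-K_*}$. The first term gives the stated bounds. If $K=0$, then $K_*$ is bounded, and the zero estimator suffices because $\mu^2\le\kappa$.

**Lower bounds.** In Lemma B.1, take
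$$
K=\lceil12\max(1,K_*)\rceil,\qquad t=1/(90R),
$$
with $R=K^2$ for part (a) and $R=1$ for part (b). The conditions on $V$ follow from (B.7). Since $K=o(\log n)$ uniformly in $r$, we have $r\delta^2\ge40$ for large $n$.

For (B.8), it suffices to show that $K\log(2rK/n)\ge\log(10r)$. Put $w=\log(r/n)\ge0$.

- If $w\ge\log\log n$, then $K_*\ge\log n/(3w)$. Hence $Kw\ge6w+2\log n$.
- If $w<\log\log n$, then $K\ge4\log n/\log\log n$. Hence $K\log K\ge2\log n$ for large $n$.

The required inequality holds in both cases. Lemma B.1 gives $c\kappa/K^2$ in part (a) and $c\kappa e^{-10K}$ in part (b). ∎

### B.5 Proof of Theorem 4.2

**Lower bound.** Take
$$
K=\lceil\log(10r)\rceil,\qquad R=K^2,\qquad t=\tfrac1{90}\min\{1,r/(nK)\}.
$$
Condition (B.8) holds because $33/90<1/e$. Here $\delta$ is a universal constant, so Lemma B.1 gives the claim.

**Upper bound.** If $r>n\log n$, the zero estimator suffices. We may therefore assume that $r\le n\log n$, so that $\log r$ and $\log n$ are comparable.

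John's theorem (John, 1948) states that a symmetric convex body in $\mathbb R^r$ has a linear image lying between the Euclidean balls of radii $r^{-1/2}$ and $1$. Apply it to the closed convex hull of $\pm\mathcal Z$, within its span. In the resulting known coordinates, $\|z\|\le1$ on $\mathcal Z$. Also, $\|h\|_{\mathcal Z}\le1$ implies $\|h\|^2\le r$.

From the first $n_0=\lfloor n/2\rfloor$ clusters, compute
$$
\hat V=\hat P[ZZ^\top],\qquad \lambda=\frac{64\log n}{n_0},\qquad W=2(\hat V+\lambda I),\qquad \hat h=(\hat V+\lambda I)^{-1}\hat P[ZY].
$$

We use the matrix Chernoff inequality (Tropp, 2012). For $n_0$ independent matrices of size at most $r$, with $0\preceq S_c\preceq LI$ and $\mathbb ES_c=I$, their average is at least $I/2$ except with probability $re^{-n_0/(8L)}$. Apply it to
$$
S_c=(V+\lambda I)^{-1/2}\Big(\frac1{M_c}\sum_iZ_{ci}Z_{ci}^\top+\lambda I\Big)(V+\lambda I)^{-1/2},
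$$
with $L=2/\lambda$. It shows that $V\preceq W$ except with probability $n^{-2}$.

With $\epsilon=Y-Z^\top h$, we have $\hat h-h=(\hat V+\lambda I)^{-1}(\hat P[Z\epsilon]-\lambda h)$. Given all covariates and treatments, the errors have mean zero and variance at most one, and are independent across clusters. Jensen's inequality within each cluster gives
$$
\mathbb E\|W^{1/2}(\hat h-h)\|^2\le2\lambda\|h\|^2+\frac2{n_0}\mathbb E\operatorname{tr}\{(\hat V+\lambda I)^{-1}\hat V\}\le\frac{Cr\log n}{n}. \tag{B.9}
$$

On the remaining clusters, use the features $W^{-1/2}\Lambda$, whose coefficient vector is $W^{1/2}h$. Assumptions 2.2 and 2.4 are unchanged. When $V\preceq W$, Assumption 2.3 holds with $p=n$.

Let $x_0$ be the projection of $W^{1/2}\hat h$ onto $\{x:\|x\|_{W^{-1/2}\mathcal Z}\le1\}$. This projection does not increase the distance to $W^{1/2}h$. Apply Theorem 3.1 conditionally on the first half of the data, with
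$$
K=\lfloor c_0\log r/\log\log r\rfloor .
$$
Here $\gamma\le(\log r)^C$, so $\gamma^{2K}\le\sqrt r$ for small $c_0$. Clip the estimate to $[-\sqrt\kappa,\sqrt\kappa]$, which contains $\mu$. By (B.9), its mean squared error is at most
$$
C\kappa\Big\{\frac{r\log n}{nK^2}+\frac{K^2\sqrt r}{n}+\frac1{n^2}\Big\}\le C\kappa\,\frac{r(\log\log r)^2}{n\log r}. \qquad ∎
$$

### B.6 Proof of Corollary 5.1

The models in Lemma B.1 satisfy Assumption 5.1, so both lower bounds are unchanged. The upper bound in Theorem 4.1(a) follows from Theorem 5.1 and the bound $\mu^2\le\kappa$.

For the upper bound in Theorem 4.2, repeat Section B.5 through (B.9). That argument uses only that $\mathcal Z$ is bounded. Take $x_0=W^{1/2}\hat h$. Since $|Y|\le1$,
$$
\hat h^\top(\hat V+\lambda I)\hat h=\hat P[(Z^\top\hat h)Y]\le(\hat h^\top\hat V\hat h)^{1/2},
$$
and hence $\|x_0\|^2\le2$.

Apply the version of Theorem 5.1 proved in Section B.2 to the remaining clusters, with features $W^{-1/2}\Lambda$, starting point $x_0$ and $p=n$. After clipping as before, (B.9) bounds the mean squared error by
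$$
C\kappa\Big\{\frac{r(\log\log n)^2}{n\log n}+n^{-1/7}\Big\}.
$$
For $n\le r\le n\log n$, the first term dominates and has the required order. ∎
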